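# Sharp a priori costs for adaptive guaranteed-performance consensus on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completely distributed guaranteed-performance consensus of $N$ identical stabilizable linear agents on a fixed connected undirected graph $G$, with exact measurements. Xi, Yang, Liu and Zheng bounded the cost of an adaptive protocol by an initial quadratic term $V_0$ plus an integral along the unknown trajectory, assuming that the adaptive weights stay bounded. Under the same Riccati inequality and with the same relative measurements, we give a time-varying protocol that has bounded weights and cost at most $V_0+\varepsilon\sigma(G)$. Here $\varepsilon>0$ is prescribed, and $\sigma(G)\le N^3/12$ is the largest total variance of a 1-Lipschitz function on $G$. When the Riccati inequality is an equation, the cost including control energy exceeds the centralized optimum by at most $\frac13\sqrt{\varepsilon\sigma(G)V_0}+\frac12\varepsilon\sigma(G)$. Conversely, for agents that are not asymptotically stable and graphs of bounded degree, every protocol with size-independent gains near consensus has worst-case excess cost at least $c\sigma(G)-CN$. We also find a sharp a priori bound for the original protocol, whose worst-case excess for such agents has order $N^5$. The new design and the lower bound extend to leader-follower tracking.

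## 1. Introduction

Consensus protocols steer a group of agents to a common trajectory using information from neighbors, and they underlie formation control, sensor networks and distributed computation. The common trajectory is either determined jointly by the agents or supplied by a leader. For general linear agents, a fixed coupling gain must be tuned to the smallest nonzero Laplacian eigenvalue, which no agent knows. Li *et al.* [2] avoided this by letting each edge weight grow with the squared disagreement across the edge. A design for directed graphs followed in [3]. Protocols that need no such global information are called completely distributed.

Applications also require a bound on the transient, usually expressed by a quadratic cost. Cao and Ren [4] studied optimal consensus of integrators, and van Dijk *et al.* [5] gave a decentralized suboptimal design for them. Jiao *et al.* [6] obtained a priori cost bounds for general linear agents, using bounds on the Laplacian eigenvalues. Xi *et al.* [1] gave a completely distributed guaranteed-performance design based on a single Riccati inequality. Related designs treat switching topologies [7] and adjustable convergence speed [8]. Limitations of local linear feedback in large networks were established in [9,10].

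The main result of Xi *et al.* [1, Theorem 1] bounds the cost by a quadratic form $V_0$ of the initial disagreement plus an integral of the closed-loop disagreement. It assumes that the weights are bounded. The integral is of the same kind as the cost itself and is known only after the system has run, and control energy is not counted. This leaves three questions: (i) What cost can be guaranteed in advance? (ii) How must this cost grow with the network, and does the protocol of [1] attain that rate? (iii) How close can a completely distributed protocol come to the centralized optimum when control energy is included?

This paper addresses these questions for fixed connected undirected graphs and exact measurements. Firstly, under the Riccati inequality of [1], a new protocol replaces the integral by $\varepsilon\sigma(G)$ for any prescribed $\varepsilon>0$, and it also bounds the control energy (Theorems 1 and 2). Then, for non-Hurwitz agents and bounded degrees, $\sigma(G)$ is shown to be the best possible order up to a term $O(N)$. This holds among all protocols with size-independent gains near consensus, including nonlinear, time-varying and communicating ones (Theorem 3). Finally, a sharp a priori bound is found for the protocol of [1] (Theorem 4). For non-Hurwitz agents on a path, its worst-case excess has order $N^5$, whereas the optimal order is $N^3$.

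The design uses several known ideas. Its barrier weights come from funnel control [11] and the edge-wise funnel coupling of Lee *et al.* [12], which enforces transient bounds on output differences. We apply the barrier to an integral sliding variable in the sense of Utkin and Shi [13]. The protocol of Theorem 2 is a prescribed-performance average estimator in the spirit of [14]. The quantity $\sigma(G)/N$ is the spread constant of Alon, Boppana and Spencer [15], and the constant in Theorem 4 is a quartic analogue of the maximum variance embedding in [16]. Boundedness of the weights in Theorem 4 also follows from the Lyapunov argument of [2]. To our knowledge, the cost bounds and the matching lower bounds are new.

Section 2 treats leaderless systems and Section 3 treats leader-follower systems. Section 4 gives two examples, and Section 5 concludes.

*Notations*: $|\cdot|$ is the Euclidean norm and $|z|_M^2=z^TMz$. For a matrix, $\|\cdot\|$ is the spectral norm and $B^+$ is the Moore–Penrose inverse. For a family of vectors $z=(z_1,\dots,z_N)$, we write $\langle z,z'\rangle=\sum_i z_i^Tz_i'$, $\|z\|^2=\langle z,z\rangle$ and $\|z\|_M^2=\sum_i|z_i|_M^2$. The corresponding $L^2(0,\infty)$ norms are $\|z\|_2$ and $\|z\|_{2,M}$. A matrix acts on a family member by member. The mean is $\bar z$, and $\tilde z_i=z_i-\bar z$.

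## 2. Leaderless consensualization with a priori costs

This section states the problem, presents the design, and proves the lower bounds. It then determines the worst-case cost of the protocol of [1].

### 2.1. Problem description for leaderless systems

Let $G$ be a connected undirected graph with $N\ge2$ nodes, $m$ edges, neighbor sets $N_i$ and graph distance $\operatorname{dist}$. Orient each edge $e=(i,k)$ arbitrarily and put $z_e=z_k-z_i$. For symmetric weights, let $(L_wz)_i=\sum_{k\in N_i}w_{ik}(z_i-z_k)$, so that $\langle z',L_wz\rangle=\sum_e w_e z_e'^Tz_e$. The agents are
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^d,\quad u_i\in\mathbb R^p. \tag{1}$$
For $Q>0$ and $\gamma>0$, the performance function of [1] and the control energy are
$$J_r=\frac1N\sum_{i,k=1}^N\int_0^\infty|x_k-x_i|_Q^2\,dt=2\|\tilde x\|_{2,Q}^2,\qquad J_u=\frac1\gamma\|u\|_2^2. \tag{2}$$
Their truncations to $[0,t]$ are $J_r(t)$ and $J_u(t)$. If a solution does not exist for all time, we set $J_r=\infty$.

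Throughout this section, $P>0$ satisfies the inequality of [1],
$$PA+A^TP-\gamma PBB^TP+2Q\le0. \tag{3}$$
Such a $P$ exists, even with equality, whenever $(A,B)$ is stabilizable. Put
$$y=B^TP\tilde x,\qquad V=\|\tilde x\|_P^2,\qquad V_0=V(0).$$
The protocol of [1] is
$$u_i=B^TP\sum_{k\in N_i}w_{ik}(x_k-x_i),\qquad \dot w_{ik}=|B^TP(x_k-x_i)|^2, \tag{4}$$
and the cost guaranteed there is $V_0+\gamma\|y\|_2^2$.

**Definition 1.** A protocol achieves *consensus with a priori cost* $J^*$ if, for all initial states, the solution exists on $[0,\infty)$, the weights are bounded, $x_k-x_i\to0$ for all $i,k$, and $J_r\le J^*$. Here $J^*$ may depend on the design data, $G$ and $x(0)$, but not on the trajectory.

Since $\dot{\tilde x}=A\tilde x+B\tilde u$ and $\sum_iy_i=0$, differentiating $V$ and using (3) gives, for any input,
$$J_r(t)+V(t)\le V_0+\int_0^t\big(\gamma\|y\|^2+2\langle y,u\rangle\big)d\tau, \tag{5}$$
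$$J_r(t)+J_u(t)+V(t)\le V_0+\frac1\gamma\int_0^t\|u+\gamma y\|^2d\tau. \tag{6}$$
If (3) is an equation, so are (5) and (6). A finite $J_r$ forces $\liminf_{t\to\infty}V(t)=0$, so in that case
$$J_r+J_u=V_0+\gamma^{-1}\|u+\gamma y\|_2^2. \tag{7}$$
Thus $V_0$ is then the *centralized optimum* of $J_r+J_u$, attained by the all-to-all feedback $u=-\gamma y$.

The graph enters our bounds through two constants:
$$\sigma(G)=\max_{\substack{f_i\in\mathbb R,\ \bar f=0\\ |f_e|\le1\ \forall e}}\|f\|^2,\qquad \kappa(G)=\max_{\substack{Y_i\in\mathbb R^N,\ \bar Y=0\\ Y\ne0}}\frac{\|Y\|^4}{\sum_e|Y_e|^4}. \tag{8}$$
They satisfy
$$\sigma(G)\le\frac{N(N^2-1)}{12},\qquad \frac{\sigma(G)^2}{m}\le\kappa(G)\le\frac{N(N^2-1)^2}{72}. \tag{9}$$

To prove (9), order the nodes so that every initial segment is connected. The sorted distances from the $n$th node to the earlier ones are then at most $1,\dots,n-1$. Hence
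$$\sum_{i<k}\operatorname{dist}(i,k)\le\frac{N(N^2-1)}6,\qquad \sum_{i<k}\operatorname{dist}(i,k)^2\le\frac{N^2(N^2-1)}{12}.$$
The identity $\|\tilde z\|^2=N^{-1}\sum_{i<k}|z_i-z_k|^2$ now gives the bound on $\sigma$. Hölder's inequality along a shortest path gives
$$|Y_i-Y_k|^2\le\operatorname{dist}(i,k)^{3/2}\Big(\sum_e|Y_e|^4\Big)^{1/2}.$$
Summing over pairs and applying Cauchy–Schwarz yields the upper bound on $\kappa$. The lower bound follows by inserting a maximizer $f$ of $\sigma$ into the definition of $\kappa$.

On a path, a linear $f$ gives $\sigma=N(N^2-1)/12$, and therefore $\kappa\ge N(N^2-1)^2/144$.

### 2.2. Adaptive design for leaderless systems

Let $A_c=A-\gamma BB^TP$ and $\beta=\frac12\lambda_{\min}(P^{-1}Q)$. By (3), $PA_c+A_c^TP\le-2Q\le-4\beta P$. Hence
$$|e^{A_ct}z|_P\le e^{-2\beta t}|z|_P\qquad(t\ge0). \tag{10}$$
With $\psi(t)=\delta e^{-\beta t}$ and $\delta>0$, we propose the protocol
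$$\left\{\begin{aligned}
u_i&=\sum_{k\in N_i}w_{ik}s_{ik},\qquad w_{ik}=\big(1-|s_{ik}|^2/\psi^2\big)^{-2},\\
s_{ik}&=B^+(x_k-x_i)-\theta_{ik},\\
\dot\theta_{ik}&=B^+A_c(x_k-x_i),\qquad \theta_{ik}(0)=B^+(x_k(0)-x_i(0)),
\end{aligned}\right. \tag{11}$$
on the domain $|s_{ik}|<\psi$. Every $s_{ik}$ starts at zero, so all initial states are admissible. Like (4), this protocol uses only the relative states of neighbors. The signal $s_{ik}$ measures how far an edge has departed from the motion that the all-to-all feedback would produce.

The choice of $\delta$ depends only on the data of one agent. Let
$$W=\int_0^\infty e^{A_c^Tt}PBB^TPe^{A_ct}dt.$$
The kernel of $W$ is $A_c$-invariant, so there is $\nu\ge0$ with $A_c^TWA_c\le\nu^2W$. Put
$$a=\|P^{1/2}A_cP^{-1/2}\|,\quad b=\|P^{1/2}B\|,\quad c_0=b\Big(1+\frac a\beta\Big),\quad c_1=\frac{\nu^2/\gamma+2(\nu+a)bc_0}{2\beta}.$$

**Theorem 1.** *Let (3) hold, let $\varepsilon>0$, and choose $\delta>0$ with $p\delta^2\max\{c_0^2,c_1\}\le\varepsilon$. On every connected undirected graph, protocol (11) achieves consensus with the a priori cost*
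$$J_r\le V_0+\varepsilon\sigma(G). \tag{12}$$
*Moreover,*
$$J_r+J_u\le V_0+\tfrac13\sqrt{\varepsilon\sigma(G)V_0}+\tfrac12\varepsilon\sigma(G), \tag{13}$$
*and for all agents $i,k$ and all $t\ge0$,*
$$\big|x_k(t)-x_i(t)-e^{A_ct}(x_k(0)-x_i(0))\big|_P\le\sqrt\varepsilon\,\operatorname{dist}(i,k)\,e^{-\beta t}. \tag{14}$$

**Proof.** *Step 1: state estimates.* The closed loop is smooth on its domain, so it has a unique maximal solution on some interval $[0,t^*)$. Define
$$s_i(t)=B^+\Big(\tilde x_i(t)-\tilde x_i(0)-\int_0^tA_c\tilde x_i\,d\tau\Big).$$
Then $s(0)=0$, $\bar s=0$ and $s_{ik}=s_k-s_i$. Hence the weights are symmetric, $u=-L_ws$ and $\bar u=0$. Both $u_i$ and $y_i$ lie in the range of $B^T$, on which $B^+B$ is the identity. Therefore
$$\dot s=u+\gamma y=\gamma y-L_ws,\qquad \dot{\tilde x}=A_c\tilde x+B\dot s. \tag{15}$$

Put $S=\sqrt{p\,\sigma(G)}$. Each of the $p$ coordinates of $s/\psi$ is admissible in the definition of $\sigma$, so $\|s\|\le S\psi$. Let $\xi=\tilde x-e^{A_ct}\tilde x(0)$. Variation of constants and integration by parts give
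$$\xi(t)=Bs(t)+\int_0^te^{A_c(t-\tau)}A_cBs(\tau)\,d\tau.$$
Using (10) and $\int_0^te^{-2\beta(t-\tau)}\psi(\tau)d\tau\le\psi(t)/\beta$, we obtain
$$|\xi_e|_P\le c_0\psi,\qquad \|\xi\|_P\le c_0S\psi,\qquad \|\tilde x\|_P\le\sqrt{V_0}\,e^{-2\beta t}+c_0S\psi. \tag{16}$$

*Step 2: bounded weights.* Let $v=s/\psi$. By (15) and (16),
$$\dot v=g-L_wv,\qquad g=\beta v+\gamma y/\psi,\qquad \|g\|\le g_0:=\beta S+\gamma b\big(\sqrt{V_0}/\delta+c_0S\big).$$
Put $h_e=|v_e|^2/(1-|v_e|^2)$ and $H=\sum_eh_e$. Then $w_e=(1+h_e)^2$ and $\dot h_e=2w_ev_e^T\dot v_e$. Thus
$$\dot H=2\langle L_wv,\dot v\rangle\le2\|L_wv\|\big(g_0-\|L_wv\|\big). \tag{17}$$
Since $\|v\|\le S$, we also have
$$S\|L_wv\|\ge\langle v,L_wv\rangle=\sum_eh_e(1+h_e)\ge H^2/m. \tag{18}$$
So $\dot H<0$ whenever $H>\sqrt{mSg_0}$. As $H(0)=0$, it follows that
$$1\le w_e(t)\le\big(1+\sqrt{mSg_0}\big)^2\qquad(0\le t<t^*).$$

Together with (16) and $\dot{\bar x}=A\bar x$, this keeps the solution in a compact subset of the domain on every finite interval. Hence $t^*=\infty$. The signals $\tilde x$, $s$, $u$ and $\dot s$ are all $O(e^{-\beta t})$. This proves consensus and justifies the integrations below. Summing the first bound in (16) along a shortest path gives (14).

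*Step 3: the performance cost.* Let $\Gamma=\int_0^\infty\langle y,\dot s\rangle dt$. By (15), $\dot y=B^TPA_c\tilde x+B^TPB\dot s$. The term $\langle B^TPB\dot s,s\rangle$ is the derivative of $\frac12\|Bs\|_P^2$, which vanishes at $0$ and at $\infty$. Integration by parts therefore gives
$$\Gamma=-\int_0^\infty\langle B^TPA_c\tilde x,s\rangle\,dt. \tag{19}$$

Put $\varsigma=S\delta/\sqrt{2\beta}$, so that $\|s\|_2\le\varsigma$ and $\|\xi\|_{2,P}\le c_0\varsigma$. By the choice of $\nu$,
$$\|B^TPA_ce^{A_ct}\tilde x(0)\|_2\le\nu\|B^TPe^{A_ct}\tilde x(0)\|_2\le\nu\big(\|y\|_2+bc_0\varsigma\big).$$
Adding $\|B^TPA_c\xi\|_2\le abc_0\varsigma$, we obtain $|\Gamma|\le\nu\varsigma\|y\|_2+(\nu+a)bc_0\varsigma^2$. Substituting $u=\dot s-\gamma y$ in (5) now yields
$$J_r\le V_0-\gamma\|y\|_2^2+2\Gamma\le V_0+\Big(\frac{\nu^2}\gamma+2(\nu+a)bc_0\Big)\varsigma^2=V_0+c_1p\delta^2\sigma(G).$$
This proves (12).

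*Step 4: the control energy.* Since $\dot s=\psi(\dot v-\beta v)$, the identity in (17) gives
$$\langle L_ws,\dot s\rangle=\tfrac12\psi^2\dot H-\beta\langle L_ws,s\rangle.$$
The two terms on the right can be integrated using
$$\int_0^\infty\psi^2\dot H\,dt=2\beta\int_0^\infty\psi^2H\,dt\ge0$$
and
$$\int_0^\infty\langle L_ws,s\rangle dt=\int_0^\infty\langle\gamma y-\dot s,s\rangle dt=\gamma\int_0^\infty\langle y,s\rangle dt.$$
Integrate $\|\dot s\|^2=\gamma\langle y,\dot s\rangle-\langle L_ws,\dot s\rangle$, and use (19) and (16). This gives
$$\begin{aligned}
\gamma^{-1}\|\dot s\|_2^2&\le\int_0^\infty\langle B^TP(\beta I-A_c)\tilde x,s\rangle dt\\
&\le\beta c_0S\int_0^\infty\psi\|\tilde x\|_P\,dt\le\tfrac13c_0S\delta\sqrt{V_0}+\tfrac12(c_0S\delta)^2.
\end{aligned}$$
Since $\dot s=u+\gamma y$ and $(c_0S\delta)^2\le\varepsilon\sigma(G)$, inequality (6) gives (13). $\square$

As $\bar u=0$, the consensus function is $e^{At}\bar x(0)$, as in [1]. The convergence rate $\beta$ in (14) does not depend on the graph.

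The mixed term in (13) can be removed if neighbors also exchange their inputs. Consider
$$\left\{\begin{aligned}
\dot u_i&=\sum_{k\in N_i}w_{ik}r_{ik},\qquad u_i(0)=0,\\
r_{ik}&=u_k-u_i+\gamma B^TP(x_k-x_i),\\
w_{ik}&=\big(1-\delta^{-2}\sqrt t\,e^{2\beta t}|r_{ik}|^2\big)^{-2},
\end{aligned}\right. \tag{20}$$
on the domain where the expression in parentheses is positive.

**Theorem 2.** *Let (3) hold, let $\varepsilon>0$, and choose $\delta>0$ with $p\delta^2\sqrt{\pi/(2\beta)}\le\gamma\varepsilon$. On every connected undirected graph, protocol (20) achieves consensus with bounded weights and*
$$J_r+J_u\le V_0+\varepsilon\sigma(G).$$

**Proof.** The right-hand side of the closed loop is continuous in $t$ and smooth in the state, and every initial state lies in the domain. Let $[0,t^*)$ be the maximal interval of existence. Put $r=u+\gamma y$ and $\psi_1(t)=\delta t^{-1/4}e^{-\beta t}$. Then
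$$\dot u=-L_wr,\qquad \bar r=0,\qquad \|r\|\le S\psi_1,\qquad \dot{\tilde x}=A_c\tilde x+Br.$$
By (10),
$$\frac{\|\tilde x(t)\|_P}{\psi_1(t)}\le\frac{\sqrt{V_0}}{\delta}t^{1/4}e^{-\beta t}+bS\,t^{1/4}\int_0^te^{-\beta(t-\tau)}\tau^{-1/4}d\tau.$$
Splitting the integral at $t/2$ shows that the right side is bounded on $(0,\infty)$.

The signal $v=r/\psi_1$ satisfies $\dot v=g-L_wv$, where
$$g=\Big(\beta+\frac1{4t}\Big)v+\gamma B^TP\big(A_c\tilde x/\psi_1+Bv\big).$$
Fix $t_1\in(0,t^*)$. Then $\|g\|$ has a finite bound $g_0$ on $[t_1,t^*)$. As in (17) and (18), we obtain $H\le\max\{H(t_1),\sqrt{mSg_0}\}$ there. Hence the weights are bounded, $t^*=\infty$ and $\tilde x\to0$. Finally,
$$\|r\|_2^2\le S^2\delta^2\sqrt{\pi/(2\beta)}\le\gamma\varepsilon\sigma(G),$$
and (6) completes the proof. $\square$

**Remark 1.** The bounds depend on $G$, but protocols (11) and (20) use neither $G$ nor $N$. Both require a common starting time and an exact model. Their barriers shrink to zero, so they also require exact measurements. No robustness to persistent noise is claimed.

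### 2.3. Lower bounds for regular protocols

Consider any protocol in which agent $i$ has an absolutely continuous internal state $\theta_i$. The control laws may be nonlinear and time-varying, and may differ between agents and between graphs. The size of the data available to agent $i$ is
$$n_i(t)=\max_{k\in N_i}\max\{|x_k-x_i|,\ |\theta_i|,\ |\theta_k|\}.$$

**Definition 2.** The protocol is *regular* if, for every degree bound $\Delta$ and horizon $T$, there are $\rho,\ell>0$ such that the following hold for every agent of every connected graph with degrees at most $\Delta$:

- (R1) $|\theta_i(0)|\le\ell\max_{k\in N_i}|x_k(0)-x_i(0)|$ whenever this maximum is at most $\rho$;
- (R2) $|u_i|+|\dot\theta_i|\le\ell n_i(t)$ for almost all $t\le T$ at which $n_i(t)\le\rho$.

It is also *communication-free* if (R2) holds with $|\theta_k|$ omitted from $n_i$.

Regularity says that, near consensus and over a finite horizon, the gains do not grow with the network. Protocol (11) is regular and communication-free. So is (4), with $\theta_{ik}=w_{ik}-w_{ik}(0)$, when the initial weights have a common bound. Protocol (20) is regular with $\theta_i=u_i$. The definition excludes gains tuned to $N$, gains that become infinite at a preset time, and couplings that are not Lipschitz at consensus.

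If $A$ is not Hurwitz, some real solution of $\dot z=Az$ is not square integrable. For any $K\ge0$, we can then fix $z_0$ and $T$ with
$$|z_0|_P=1,\qquad \int_0^T|e^{At}z_0|_Q^2\,dt\ge K+2. \tag{21}$$

**Theorem 3.** *Let (3) hold, and fix a regular protocol.*

*(i) Suppose that $A$ is not Hurwitz. For every $K\ge0$ and $\Delta$, there are $c,C>0$ such that every connected graph with degrees at most $\Delta$ has an initial state with*
$$J_r\ge KV_0+c\,\sigma(G)-CN.$$

*(ii) Suppose that (3) is an equation, $B\ne0$, the protocol is communication-free, and $G$ is not complete. Then there are a constant $c>0$, which may depend on $G$, and initial states with arbitrarily large $V_0$ such that*
$$J_r+J_u\ge V_0+c\sqrt{V_0}.$$

**Proof.** (i) Take $z_0,T$ from (21) and $\rho,\ell$ from Definition 2. Put
$$\lambda=\|A\|+2\ell\|B\|+\ell,\qquad \alpha=\frac{\rho e^{-\lambda T}}{2(1+\ell)|z_0|}.$$
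Let $f$ attain $\sigma(G)$ and set $x_i(0)=\alpha f_iz_0$, so that $V_0=\alpha^2\sigma(G)$.

By (R1), $n=\max_in_i$ satisfies $n(0)\le\rho e^{-\lambda T}/2$. While $n\le\rho$ and $t\le T$, (1) and (R2) give $n(t)\le n(0)+\lambda\int_0^tn\,d\tau$. Gronwall's inequality and continuity imply $n\le\rho/2$ on $[0,T]$. Thus $|u_i|\le\ell\rho$ almost everywhere on this interval, and
$$\tilde x_i(t)=\alpha f_ie^{At}z_0+\eta_i(t),\qquad |\eta_i(t)|_Q\le C_0,$$
where $C_0$ does not depend on $G$. Using $2|z+\eta|_Q^2\ge|z|_Q^2-2|\eta|_Q^2$ and (21), we get
$$J_r\ge(K+2)\alpha^2\sigma(G)-2TC_0^2N=KV_0+2\alpha^2\sigma(G)-2TC_0^2N.$$

(ii) Choose distinct nonadjacent agents $i,j$ and a vector $z$ with $|z|_P=1$ and $B^TPz\neq0$. Set $x_j(0)=\alpha z$ and all other initial states to zero. Then $V_0=\alpha^2(1-1/N)$. All constants below are independent of $\alpha$.

Let $E=J_r+J_u-V_0$, which we may assume finite, and let $r=u+\gamma y$. By (7), $\|r\|_2^2=\gamma E$. Since $\dot{\tilde x}=A_c\tilde x+B\tilde r$, the deviation $\xi=\tilde x-e^{A_ct}\tilde x(0)$ satisfies
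$$\|\xi(t)\|_P\le b\sqrt{\gamma tE}.$$
Agent $i$ and its neighbors have equal initial states, so $x_k-x_i=\xi_k-\xi_i$ for $k\in N_i$.

Take $\rho,\ell$ for $T=1$, and put $\rho'=\rho e^{-\ell}/2$. There is $c_2>0$ such that $tE\le c_2$ implies $|\xi_i|\le\rho'$ and $|x_k-x_i|\le\rho'$ for all $k\in N_i$. Choose $t_0\in(0,1]$ and $c_3>0$ with $|B^TPe^{A_ct}z|\ge c_3$ on $[0,t_0]$. Let $\tau=\min\{t_0,c_2/E\}$, with $\tau=t_0$ if $E=0$.

By (R1), $\theta_i(0)=0$. The communication-free form of (R2) and Gronwall's inequality give $|\theta_i|\le\rho'(e^\ell-1)<\rho$ on $[0,\tau]$. Hence $|u_i|\le\ell\rho$ almost everywhere on this interval. For large $\alpha$, it follows that
$$|r_i|\ge\gamma c_3\alpha/N-\gamma\|B^TP\|\rho'-\ell\rho\ge c_4\alpha$$
there, with $c_4>0$. Thus $\gamma E\ge c_4^2\alpha^2\tau$. Either $\gamma E\ge c_4^2t_0\alpha^2$ or $\gamma E^2\ge c_2c_4^2\alpha^2$, and both imply the claim for large $\alpha$. $\square$

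**Remark 2.** On bounded-degree graphs with $\sigma(G)/N\to\infty$, part (i) shows that the excess terms in (12) and Theorem 2 have optimal order for non-Hurwitz agents. Enlarging the coefficient of $V_0$ does not help. The assumption on $A$ is needed, since for Hurwitz $A$ the input $u=0$ gives $J_r\le KV_0$ for some $K$. Part (ii) shows that, without communication, the power $\sqrt{V_0}$ in (13) is optimal on each non-complete graph. We do not claim that its coefficient has the optimal dependence on $G$.

### 2.4. The a priori cost of the translation-adaptive protocol

We now analyze protocol (4) itself, with symmetric initial weights $w_e(0)\ge0$ and no boundedness assumption. Write $|w|^2=\sum_ew_e^2$.

**Theorem 4.** *Let (3) hold and let $G$ be connected and undirected.*

*(i) Protocol (4) achieves consensus with the a priori cost*
$$J_r\le V_0+\tfrac14\gamma^2\kappa(G).$$

*(ii) Suppose that $A$ is not Hurwitz and let $K\ge0$. There is $c>0$, independent of $G$, such that whenever $|w(0)|^2\le c\kappa(G)$, some initial state gives*
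$$J_r\ge KV_0+c\kappa(G).$$

*(iii) For every $G$ and $\gamma$, equality holds in (i) for suitable matrices $A,B,Q,P$ and suitable initial data.*

**Proof.** (i) Here $u=-L_wy$ and $\dot w_e=|y_e|^2$, so $2\langle y,u\rangle=-\frac d{dt}|w|^2$. Put $D(t)=(|w(t)|^2-|w(0)|^2)^{1/2}$. Then (5) reads
$$J_r(t)+V(t)+D(t)^2\le V_0+\gamma\int_0^t\|y\|^2d\tau. \tag{22}$$
Regard $y_1,\dots,y_N$ as elements of $L^2(0,t;\mathbb R^p)$. They sum to zero and span a space of dimension at most $N$. The squared norm of $y_e$ in this space is $w_e(t)-w_e(0)$. By (8),
$$\Big(\int_0^t\|y\|^2d\tau\Big)^2\le\kappa\sum_e\big(w_e(t)-w_e(0)\big)^2\le\kappa D(t)^2.$$
Therefore
$$J_r(t)+V(t)\le V_0+\gamma\sqrt\kappa\,D-D^2\le V_0+\tfrac14\gamma^2\kappa.$$
This bounds $D$ and $V$, so the solution is global and the weights are bounded. Since $\tilde x\in L^2$ and $\dot{\tilde x}$ is bounded, $\tilde x\to0$.

(ii) Let $Y$ attain $\kappa$, and put $f_i=\mathbf g^TY_i$ for a standard Gaussian vector $\mathbf g$. Then
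$$\mathbb E\|f\|^4\ge\|Y\|^4=\kappa\sum_e|Y_e|^4=\frac\kappa3\,\mathbb E\sum_ef_e^4.$$
After normalization, some realization satisfies $\bar f=0$, $\|f\|=1$ and $\sum_ef_e^4\le3/\kappa$.

Take $z_0,T$ from (21), and set $x_i(0)=\alpha f_iz_0$ with $\alpha^2=c\kappa=V_0$. Since $\|y\|^2\le b^2V$, (22) and Gronwall's inequality give $D(T)^2\le\Lambda\alpha^2$, where $\Lambda=e^{\gamma b^2T}$. Hence $|w(T)|^2\le(1+\Lambda)c\kappa$. The weights are nondecreasing, so
$$\sum_ew_e(t)f_e^2\le|w(T)|\sqrt{3/\kappa}\le\sqrt{3(1+\Lambda)c}\qquad(t\le T).$$

The vector $\zeta=\sum_if_i\tilde x_i$ satisfies $\zeta(0)=\alpha z_0$ and $\dot\zeta=A\zeta-B\sum_ew_ef_ey_e$. Also $\int_0^T\sum_ew_e|y_e|^2dt=D(T)^2/2$. By Cauchy–Schwarz,
$$\int_0^T\Big|\sum_ew_ef_ey_e\Big|dt\le\Big(\frac{\Lambda\alpha^2}2\Big)^{1/2}\Big(T\sqrt{3(1+\Lambda)c}\Big)^{1/2}.$$
Thus $|\zeta-\alpha e^{At}z_0|_Q\le C_1\alpha c^{1/4}$ on $[0,T]$, with $C_1$ independent of $G$ and $c$. Since $|\zeta|_Q\le\|\tilde x\|_Q$,
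$$J_r\ge\alpha^2\big(K+2-2TC_1^2\sqrt c\big).$$
Choosing $c$ with $2TC_1^2\sqrt c\le1$ proves (ii).

(iii) Scale a maximizer $Y$ so that $\|Y\|^2=\sum_e|Y_e|^4$. The common value is then $\kappa$, and stationarity in (8) gives
$$\sum_{k\in N_i}|Y_i-Y_k|^2(Y_i-Y_k)=Y_i. \tag{23}$$
Take $A=0$, $B=P=I_N$ and $Q=\frac\gamma2I_N$. By (23), $x_i=\chi(t)Y_i$ and $w_e=\omega(t)|Y_e|^2$ solve the closed loop if
$$\dot\chi=-\omega\chi,\qquad \dot\omega=\chi^2.$$
Start from $\chi(0)=\gamma/2$ and $\omega(0)=0$. The quantity $\chi^2+\omega^2$ is constant and $\chi\to0$ by (i), so $\int_0^\infty\chi^2dt=\omega(\infty)=\gamma/2$. Hence $J_r=\gamma^2\kappa/2$ and $V_0=\gamma^2\kappa/4$. $\square$

Each $J_r(t)$ depends continuously on the initial data. The constant in (i) therefore remains sharp if the initial weights must be positive, as in [1]. Combining Theorems 1, 3 and 4 with (9) gives the following comparison.

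**Corollary 1.** *Let (3) hold and suppose that $A$ is not Hurwitz. On the path with $N$ nodes, as $N\to\infty$, the worst-case excess $\sup_{x(0)}(J_r-V_0)$ is*

- *$\Theta(N^5)$ for protocol (4) with initial weights in $[0,1]$;*
- *$\Theta(N^3)$ for protocol (11);*
- *$\Omega(N^3)$ for every regular protocol.*

*The first two upper bounds hold on all connected graphs with $N$ nodes.*

## 3. Leader-follower consensualization with a priori costs

This section carries the design and the lower bound over to tracking. The graph constant becomes a sum of squared distances to the leader.

### 3.1. Problem description for leader-follower systems

Agent 1 is the leader and has $u_1=0$. Links between followers are undirected. Let $G$ be the connected graph formed by these links and the links from the leader. As in [1, Theorem 2], suppose that $R>0$ and $\gamma_l>0$ satisfy
$$RA+A^TR-\gamma_lRBB^TR+3Q\le0. \tag{24}$$
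Define
$$J_t=3\sum_{i=2}^N\int_0^\infty|x_i-x_1|_Q^2\,dt,\qquad V_l=\sum_{i=2}^N|x_i(0)-x_1(0)|_R^2,$$
$$\sigma_l(G)=\sum_{i=2}^N\operatorname{dist}(1,i)^2\le N^3/3,$$
and let $J_u=\|u\|_2^2/\gamma_l$. The cost used in [1] is
$$J_l=\int_0^\infty\Big(\sum_{i\in N_1}|x_i-x_1|_Q^2+\frac1{N-1}\sum_{i,k\ge2}|x_k-x_i|_Q^2\Big)dt.$$
Its two terms contribute at most $J_t/3$ and $2J_t/3$, so $J_l\le J_t$.

### 3.2. Adaptive design for leader-follower systems

Each follower runs protocol (11) on all its links. The constants of Section 2.2 are computed with $(R,\frac32Q,\gamma_l)$ in place of $(P,Q,\gamma)$.

**Theorem 5.** *Let (24) hold and choose $\delta$ as in Theorem 1. For all initial states, the solution is global, the weights are bounded, $x_i-x_1=O(e^{-\beta t})$, and*
$$J_l\le J_t\le V_l+\varepsilon\sigma_l(G),$$
$$J_t+J_u\le V_l+\tfrac13\sqrt{\varepsilon\sigma_l(G)V_l}+\tfrac12\varepsilon\sigma_l(G).$$
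*Conversely, suppose that $A$ is not Hurwitz, and fix $K\ge0$, $\Delta$ and a regular protocol with $u_1=0$. There are $c,C>0$ such that every such graph with degrees at most $\Delta$ has an initial state with $J_t\ge KV_l+c\sigma_l(G)-CN$.*

**Proof.** Redefine $\tilde x_i=x_i-x_1$. Work with families whose first member is zero, and set the first member of $L_wz$ to zero. The identity $\langle z',L_wz\rangle=\sum_ew_ez_e'^Tz_e$ still holds, and $\dot{\tilde x}=A\tilde x+Bu$. Hence (5), (6) and (15) hold with $J_t,V_l$ in place of $J_r,V_0$.

Since $s_1=0$ and $|s_e|<\psi$, we have $|s_i|\le\operatorname{dist}(1,i)\psi$. Thus $\|s\|\le S\psi$ with $S=\sqrt{p\,\sigma_l(G)}$. The leader satisfies $\dot x_1=Ax_1$, which replaces the equation for the mean. Steps 1–4 in the proof of Theorem 1 use no other properties of $\tilde x$, $L_w$ or $S$, and they give the upper bounds.

For the converse, use $f_i=\operatorname{dist}(1,i)$ in the proof of Theorem 3(i). This function satisfies $f_1=0$, $|f_e|\le1$ and $\|f\|^2=\sigma_l(G)$, so the same estimates apply. $\square$

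## 4. Numerical examples

The values in this section are computed from the formulas above and from explicit solutions.

### 4.1. A leaderless example

Take $A=B=Q=P=1$ and $\gamma=4$, so that (3) is an equation. Then
$$\beta=\tfrac12,\qquad a=\nu=3,\qquad c_0=7,\qquad c_1=86.25.$$
On the path with $N=101$, we have $\sigma=85850$. With $\delta=10^{-3}$, Theorem 1 guarantees, for all initial states,
$$J_r\le V_0+7.41,\qquad J_r+J_u\le V_0+0.91\sqrt{V_0}+3.71.$$

Now consider protocol (4). Straightening a path while preserving its edge lengths decreases no pairwise distance, so $\kappa$ has a scalar maximizer $Y$. Scale it as in (23). Then $x_i=\chi Y_i$ and $w_e=\omega Y_e^2$ solve the closed loop if $\dot\chi=(1-\omega)\chi$ and $\dot\omega=\chi^2$.

The quantity $\chi^2+(\omega-1)^2$ is constant. Starting from $\omega(0)=0$ and any $\chi(0)\ne0$, however small, we obtain $\omega(\infty)>2$. Hence
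$$J_r=2\kappa\,\omega(\infty)>4\kappa>2.9\times10^8.$$
Multiplying the adaptation rate in (4) by a fixed constant divides this figure by that constant, but leaves the order $N^5$ unchanged.

### 4.2. A leader-follower example

Take $A=B=Q=R=1$ and $\gamma_l=5$, on a path with the leader at one end and five followers. Then $\sigma_l=55$ and $\max\{c_0^2,c_1\}<70$. With $\delta=10^{-2}$, Theorem 5 gives $J_l\le V_l+0.39$.

The leader-follower protocol of [1] keeps the weights between followers equal to one. In this example its tracking errors obey a linear system with nonnegative off-diagonal coefficients, so positive errors remain positive. The last follower satisfies
$$\frac d{dt}(x_6-x_1)=x_5-x_1>0,$$
and tracking fails. The boundedness assumption on the virtual weights in [1, Theorem 2] is therefore violated here. Theorem 5 needs no such assumption.

## 5. Conclusions

On fixed connected undirected graphs with exact measurements, the trajectory integral in the guaranteed-performance cost of [1] can be replaced by $\varepsilon\sigma(G)$. The protocol that achieves this is completely distributed, uses the same Riccati inequality and relative measurements, and also bounds the control energy. For non-Hurwitz agents and bounded degrees, no regular protocol improves the order $\sigma(G)$, apart from a term $O(N)$. The original protocol has the sharp excess bound $\gamma^2\kappa(G)/4$, which on paths has order $N^5$ in place of $N^3$.

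Two questions remain open here. The first is the optimal graph dependence of the mixed term in (13) for large initial states. The second is the best achievable cost under measurement noise or on switching and directed graphs.

## References

[1] J. Xi, J. Yang, H. Liu, T. Zheng, Adaptive guaranteed-performance consensus design for high-order multiagent systems, arXiv:1806.09757, 2018.

[2] Z. Li, W. Ren, X. Liu, M. Fu, Consensus of multi-agent systems with general linear and Lipschitz nonlinear dynamics using distributed adaptive protocols, IEEE Trans. Automat. Control 58 (2013); arXiv:1109.3799.

[3] Z. Li, G. Wen, Z. Duan, W. Ren, Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs, IEEE Trans. Automat. Control 60 (2015); arXiv:1312.7377.

[4] Y. Cao, W. Ren, Optimal linear-consensus algorithms: an LQR perspective, IEEE Trans. Syst. Man Cybern. B 40 (2010).

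[5] S. van Dijk, P. Chanfreut, W.P.M.H. Heemels, Decentralized design for LQ consensus in multi-agent systems, Proc. IEEE Conf. Decision and Control, 2023.

[6] J. Jiao, H.L. Trentelman, M.K. Camlibel, A suboptimality approach to distributed linear quadratic optimal control, IEEE Trans. Automat. Control 65 (2020); arXiv:1803.02682.

[7] J. Xi, C. Wang, H. Liu, L. Wang, Completely distributed guaranteed-performance consensualization for high-order multiagent systems with switching topologies, arXiv:1806.09770, 2018.

[8] H.-Y. Ma, X. Jia, N. Cai, J.-X. Xi, Adaptive guaranteed-performance consensus control for multiagent systems with an adjustable convergence speed, arXiv:1905.03404, 2019.

[9] B. Bamieh, M.R. Jovanović, P. Mitra, S. Patterson, Coherence in large-scale networks: dimension-dependent limitations of local feedback, IEEE Trans. Automat. Control 57 (2012); arXiv:1112.4011.

[10] E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, arXiv:2203.11708, 2022.

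[11] A. Ilchmann, E.P. Ryan, C.J. Sangwin, Tracking with prescribed transient behaviour, ESAIM Control Optim. Calc. Var. 7 (2002).

[12] J.G. Lee, T. Berger, S. Trenn, H. Shim, Edge-wise funnel output synchronization of heterogeneous agents with relative degree one, arXiv:2110.05330, 2021.

[13] V. Utkin, J. Shi, Integral sliding mode in systems operating under uncertainty conditions, Proc. IEEE Conf. Decision and Control, 1996.

[14] C.J. Stamouli, C.P. Bechlioulis, K.J. Kyriakopoulos, Robust dynamic average consensus with prescribed performance, Proc. IEEE Conf. Decision and Control, 2019.

[15] N. Alon, R. Boppana, J. Spencer, An asymptotic isoperimetric inequality, Geom. Funct. Anal. 8 (1998).

[16] J. Sun, S. Boyd, L. Xiao, P. Diaconis, The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem, SIAM Rev. 48 (2006) 681–699.
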